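# Exact rates in the SLLN under strong mixing and a linear variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doukhan, Klesov and Lang (2010) state that $S_n=o(\sqrt n\ln^b n)$ a.s. for $b>1$ if the covariance series of a centered stationary sequence converges. We determine how far strong mixing improves this rate. Consider the bounded, centered, strictly stationary sequences with $\mathbb ES_n^2=O(n)$ and mixing coefficients $O(a(n))$, where $a$ is any positive nonincreasing function. Let $b_n/\sqrt n$ be nondecreasing and at least of order $\sqrt{\ln\ln n}$. Then $S_n=O(b_n)$ a.s. throughout this class if and only if
$$\sum_n b_n^{-2}\ln\bigl(1+\sqrt n\,a(\sqrt n)\bigr)<\infty .$$
An analogous criterion is proved for tails $O(x^{-r})$, $r>2$. In particular, for each $\theta<1$ the exponent $b=1$ fails for some stationary pairwise independent signs with mixing rate $O(n^{-\theta})$. On the other hand, the bounded law of the iterated logarithm holds in the class as soon as $\sum a(n)/\ln\ln n<\infty$.

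*AMS Subject Classifications:* 60F15, 60G10, 37A30.

*Key words and phrases:* strong mixing, strong law of large numbers, rate of convergence, maximal inequality, pairwise independence.

## 1. Introduction

Doukhan, Klesov and Lang [5] derive almost sure rates from moment bounds by combining the maximal inequalities of Móricz [13] with the criterion of Fazekas and Klesov [7]. From $\mathbb ES_n^2=O(n)$, their Theorem 4 concludes that $S_n=o(\sqrt n\ln^bn)$ for $b>1$. The proof uses a maximal second moment of order $n\ln n$, whereas Móricz's inequality supplies $n\ln^2n$ and hence only $b>3/2$. The statement is nevertheless true for strictly stationary sequences. Indeed Cuny [3, Theorem 4.5], building on Zhao and Woodroofe [18], proved that
$$S_n=o\bigl(\sqrt n\,\ln n\,(\ln\ln n)^{1/2+\epsilon}\bigr)\quad\text{a.s. for all }\epsilon>0. \tag{1}$$

Without stationarity the exact condition on a norming sequence is $\sum b_n^{-2}\ln^2n<\infty$. This is due to Tandori [17] for orthogonal sequences, and recent extensions are given by Lee [12] and by Ernst and Schneider [6]. Wide sense stationary processes are treated by Gaposhkin [8]. By (1), that condition is not the exact one under strict stationarity, and we know of no earlier example showing that (1) is sharp.

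For bounded sequences with summable strong mixing coefficients, Rio [15] proved the law of the iterated logarithm. Under slower mixing and with no variance assumption, polynomial rates go back to Berbee [1]. At the critical mixing rate, Dedecker, Gouëzel and Merlevède [4, Theorem 1.7] obtain the exponents $b>1/2$ for intermittent maps.

We keep the variance bound of [5] and find the exact series test for every mixing rate, for bounded variables and for tails $O(x^{-r})$, $r>2$. The test applies to the norming sequences described in the abstract. It shows that (1) fails for $\epsilon=0$, even for pairwise independent signs whose mixing rate is nearly summable. It also shows that, under the variance bound, Rio's condition can be weakened by a factor $\ln\ln n$ for the bounded law of the iterated logarithm.

Our examples have two precursors. Narayanan [14] built finite pairwise independent walks with expected maximum of order $\sqrt n\ln n$, by cancelling the correlations of a harmonic profile of Menshov's type. Bradley [2] built a stationary, pairwise independent, absolutely regular counterexample to the central limit theorem.

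## 2. Basic results

For two $\sigma$-fields put $\alpha(\mathcal A,\mathcal B)=\sup|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$, where $A\in\mathcal A$ and $B\in\mathcal B$. The following coupling is due to Rio.

**Theorem 1.** ([16, Lemma 5.2]). *Let $|Y|\le y$, and let $U$ be uniform on $[0,1]$ and independent of $\mathcal A\vee\sigma(Y)$. There is an $\mathcal A\vee\sigma(Y,U)$-measurable variable $Y^*$, independent of $\mathcal A$ and distributed as $Y$, such that $\mathbb E|Y-Y^*|\le4y\,\alpha(\mathcal A,\sigma(Y))$.*

Besides the maximal inequalities of Kolmogorov and Bernstein for independent variables, we use three classical facts.

* *Maximal ergodic inequality.* If $\Delta(s)\ge0$ is stationary, then $\mathbb P(\sup_n n^{-1}\sum_{0\le s<n}\Delta(s)>x)\le\mathbb E\Delta(0)/x$.
* *Mecke's formula* [11, Theorem 4.1]. If $\Pi$ is a Poisson process with intensity $\pi$ and $\Phi\ge0$, then $\mathbb E\sum_{z\in\Pi}\Phi(z,\Pi)=\int\mathbb E\,\Phi(z,\Pi+\delta_z)\,\pi(dz)$.
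* *Fejér–Riesz theorem.* A nonnegative even trigonometric polynomial of degree less than $\ell$ equals $|\hat\psi|^2$ for some real $\psi$ supported by $\ell$ consecutive integers. Here $\hat\psi(\omega)=\sum_t\psi(t)\exp(\mathrm it\omega)$.

**Notation.** Stationarity is always strict. We write $S_n=X_1+\dots+X_n$ and $S_n^*=\max_{t\le n}|S_t|$. The strong mixing coefficient between $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ is $\alpha_n$. The total variation distance between their joint law and the product of their laws is $\beta_n\ge\alpha_n$. Positive constants $c,C$ may change from line to line.

## 3. Partial sums

Fix $2<r\le\infty$ and a nonincreasing function $a:[1,\infty)\to(0,1]$ with $a(1)=1$. Let $\mathcal C(r,a)$ be the class of centered stationary sequences such that
$$\mathbb ES_n^2=O(n),\qquad\alpha_n=O(a(n)),\qquad\mathbb P(|X_0|>x)=O(x^{-r}).$$
For $r=\infty$ the last condition means that $X_0$ is bounded. Put
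$$\delta=\frac1r,\qquad\gamma=\frac{1-2\delta}{1-\delta},\qquad\Lambda(t)=t\,a(t)^{1-2\delta},\qquad w(n)=\ln\bigl(1+\Lambda(n^{\gamma/2})\bigr).$$
A positive sequence $(b_n)$ is called *admissible* if $b_n/\sqrt n$ is nondecreasing and $\liminf b_n/\sqrt{n\ln\ln n}>0$. The test is
$$\sum_{n\ge1}\frac{w(n)}{b_n^2}<\infty. \tag{2}$$

**Theorem 2.** *Let $(X_t)\in\mathcal C(r,a)$. There are constants $c,C$ such that, for all $N\ge2$ and $\lambda\ge2$,*
$$\mathbb P\Bigl(\max_{1\le n\le N}\frac{|S_n|}{\sqrt n}>\lambda\Bigr)\le C\exp(-c\lambda^2)\ln N+\frac C{\lambda^2}\Bigl(\ln^2\lambda+\sum_{n\le N}\frac{w(n)}n\Bigr). \tag{3}$$
*If $(b_n)$ is admissible and (2) holds, then*
$$\limsup_{n\to\infty}\frac{|S_n|}{b_n}\le C\limsup_{n\to\infty}\frac{\sqrt{n\ln\ln n}}{b_n}\quad a.s. \tag{4}$$

Thus (2) gives $S_n=O(b_n)$, and it gives $S_n=o(b_n)$ when $b_n/\sqrt{n\ln\ln n}\to\infty$. A single sequence shows that (2) is necessary for all admissible normings.

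**Theorem 3.** *There is $(X_t)\in\mathcal C(r,a)$, with $\beta_n=O(a(n))$ and $\beta_n\to0$, such that*
$$\limsup_{n\to\infty}|S_n|/b_n=\infty\quad a.s.$$
*for every admissible $(b_n)$ violating (2). It has the following further properties.*

1. *If $r=\infty$, each $X_t$ takes the values $\pm1$ with probability $1/2$.*
2. *If $\min(1,\Lambda)$ is nonincreasing, for instance if $\Lambda$ is monotone, the $X_t$ are uncorrelated. If in addition $r=\infty$, any three of them are independent.*

**Example 1.** (powers of the logarithm). Put $r_*=1/(1-2\delta)$, so that $r_*=r/(r-2)$ for finite $r$. The last column gives the exact range of $b>0$ for which $S_n=o(\sqrt n\ln^bn)$ a.s. throughout $\mathcal C(r,a)$. Here $0<\eta<1$.

| order of $a(t)$ | order of $w(n)$ | exact range |
|---|---|---|
| $t^{-\theta}$, $0\le\theta<r_*$ | $\ln n$ | $b>1$ |
| $t^{-r_*}\exp(\ln^\eta t)$ | $\ln^\eta n$ | $b>(1+\eta)/2$ |
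| $t^{-r_*}$ | $1$ | $b>1/2$ |
| $(t\ln^\eta t)^{-r_*}$ | $\ln^{-\eta}n$ | $b>(1-\eta)/2$ |

**Example 2.** (pairwise independence). For each $\theta<1$, Theorem 3 gives stationary pairwise independent signs with $\beta_n=O(n^{-\theta})$ and
$$\limsup_{n\to\infty}\frac{|S_n|}{\sqrt n\,\ln n\,\sqrt{\ln\ln n}}=\infty\quad\text{a.s.}$$
So $b=1$ is impossible in [5, Theorem 4(1)], and $\epsilon=0$ is impossible in (1).

The exponent $r_*$ is the threshold in [5, Proposition 1] for $p=2$ and moments of order $r$. Below this threshold, polynomial mixing gives the same test, $\sum b_n^{-2}\ln n<\infty$, as no mixing at all.

**Example 3.** (iterated logarithm). The bound $S_n=O(\sqrt{n\ln\ln n})$ holds a.s. throughout $\mathcal C(r,a)$ if and only if
$$\sum_{n\ge3}\frac{\ln(1+n\,a(n)^{1-2/r})}{n\ln\ln n}<\infty.$$
Indeed, by the grouping in the proof of Lemma 1 below, this series and (2) both converge exactly when $\sum_{i\ge2}\ln(1+\Lambda(2^i))/\ln i$ does. Hence $\sum a(n)^{1-2/r}/\ln\ln n<\infty$ is sufficient, and it is also necessary if $\Lambda$ is bounded.

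For these tails Rio's condition reads $\sum a(n)^{1-2/r}<\infty$. It implies the variance bound, which is a separate assumption here. The same gain of $\ln\ln$ occurs for independent vectors in a Hilbert space [9].

**3.1. The series.** For integers $i\ge0$ and real $x\ge0$ put
$$\Lambda_i=\Lambda(2^i),\qquad e_i=\min(1,\Lambda_i),\qquad L_i=\log_2(1+\Lambda_i),\qquad V(x)=\sum_{0\le i\le x}L_i,$$
and let $W(N)=V(\frac\gamma2\log_2N)$. Since $a$ is nonincreasing,
$$L_0=1,\qquad L_{i+1}\le L_i+1,\qquad e_{i+1}\le2e_i,\qquad e_i\le L_i. \tag{5}$$
For admissible $(b_n)$ put $N_m=\max\{n:b_n\le2^m\sqrt n\}$, where $m$ runs over the positive integers with $2^m\ge b_1$.

**Lemma 1.** *We have $V(x+s)\le2V(x)+2s^2$ for integers $s\ge0$, and $\sum_{n\le N}w(n)/n\asymp W(N)$. For admissible $(b_n)$, condition (2) is equivalent to $\sum_m4^{-m}W(N_m)<\infty$.*

**Proof.** By (5), $L_i^2-L_{i-1}^2\le2L_i$, so $L_k^2\le2V(k)$. With $k=\lfloor x\rfloor$,
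$$V(k+s)\le V(k)+sL_k+s^2\le2V(k)+2s^2.$$

If $2^i\le n^{\gamma/2}<2^{i+1}$, then $\Lambda_{i+1}/2\le\Lambda(n^{\gamma/2})\le2\Lambda_i$, whence $cL_{i+1}\le w(n)\le CL_i$. The sum of $1/n$ over these $n$ lies between two positive constants. Together with $w(1)=\ln2$, this proves the second claim. The third follows by exchanging sums, since $\sum_{m:N_m\ge n}4^{-m}\asymp n/b_n^2$. ■

**3.2. Block inequalities.** Let $(X_t)\in\mathcal C(r,a)$. After scaling, $\mathbb ES_n^2\le n$, and $|X_0|\le1$ if $r=\infty$. Put
$$F_n(x)=\mathbb P(S_n^*>x),\qquad\tau(M)=\mathbb E(|X_0|-M)_+,\qquad\varepsilon(y)=\inf_{q\ge1}\Bigl\{\frac{y^2\alpha_q}q+y\,\tau\Bigl(\frac yq\Bigr)\Bigr\},$$
where $q$ is an integer. For finite $r$ we have $\tau(M)\le CM^{1-r}$. For $r=\infty$ we have $\tau(1)=0$.

The first three bounds below follow Rio's method for Fuk–Nagaev inequalities [16]. The fourth adapts the inequality of Hoffmann-Jørgensen [10].

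**Lemma 2.** *For integers $n,q\ge1$ and $x\ge\sqrt n$,*
$$\mathbb P\bigl(\max_{pq\le n}|S_{pq}|>3x\bigr)\le2nx^{-2}+4n\alpha_q/q, \tag{6}$$
$$F_n(5x)\le nx^{-2}(1+4\varepsilon(x)), \tag{7}$$
$$F_n(5x)\le4\exp(-x^2/(4n))+4\varepsilon(n/x), \tag{8}$$
$$F_n(13x)\le F_n(5x)^2+nx^{-2}\varepsilon(x). \tag{9}$$

**Proof.** Let $0<y\le x$, $Y_p=S_{pq}-S_{(p-1)q}$ and $\bar Y_p=(Y_p\wedge y)\vee(-y)$. Apply Theorem 1 recursively along the odd indices and along the even indices. We obtain copies $Y_p^*$ of $\bar Y_p$, independent within each parity, with $\mathbb E|\bar Y_p-Y_p^*|\le4y\alpha_q$. Their variances are at most $q$. Since $\mathbb EY_p=0$,
$$\mathbb E|Y_p-(Y_p^*-\mathbb EY_p^*)|\le4y\alpha_q+2\mathbb E(|S_q|-y)_+.$$
Let $P_0$ be the probability that, for at least one parity, some partial sum of the $Y_p^*-\mathbb EY_p^*$, $p\le n/q$, exceeds $x$ in absolute value. Kolmogorov's inequality gives $P_0\le n/x^2$. If $y=n/x$, Bernstein's inequality gives $P_0\le4\exp(-x^2/(4n))$. By Markov's inequality,
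$$\mathbb P\bigl(\max_{pq\le n}|S_{pq}|>3x\bigr)\le P_0+\frac n{qx}\bigl(4y\alpha_q+2\mathbb E(|S_q|-y)_+\bigr).$$
Taking $y=x$ and using $\mathbb E(|S_q|-x)_+\le q/(4x)$, we get (6).

Put $R=\sum_{t=1}^n(|X_t|-y/q)_+$. Then
$$|S_t-S_s|\le|t-s|\,y/q+R\quad(0\le s,t\le n),\qquad\mathbb P(R>x)\le n\tau(y/q)/x. \tag{10}$$
Also $\mathbb E(|S_q|-y)_+\le q\tau(y/q)$. Therefore
$$F_n(5x)\le P_0+\frac{4n}{xy}\Bigl(\frac{y^2\alpha_q}q+y\,\tau\Bigl(\frac yq\Bigr)\Bigr).$$
The choices $y=x$ and $y=n/x$ give (7) and (8).

For (9), take $y=x$. Let $E_p$ be the event that the first $t\le n$ with $|S_t|>5x$ exists and lies in $((p-1)q,pq]$. On $E_p\cap\{R\le x\}$, (10) gives $|S_t|\le8x$ for $t\le n\wedge(p+1)q$. If moreover $S_n^*>13x$, then $(p+1)q<n$ and the event
$$B_p=\bigl\{\max_{t\le n}|S_{(p+1)q+t}-S_{(p+1)q}|>5x\bigr\}$$
occurs. Now $\mathbb P(E_p\cap B_p)\le\mathbb P(E_p)F_n(5x)+\alpha_q$. Sum over $p<n/q$, add $\mathbb P(R>x)$, and take the infimum over $q$. ■

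Write $i(j)=\lfloor\gamma j\rfloor$ and $\varepsilon_j=\min(1,\varepsilon(2^j))$.

**Lemma 3.** *If $j\ge0$ and $\Lambda_{i(j)}\le1$, then $\varepsilon(2^j)\le C$. Moreover $\sum_{j=0}^J\varepsilon_j\le CV(\gamma J)$.*

**Proof.** For $r=\infty$ the choice $q=2^j$ gives $\varepsilon(2^j)\le C\Lambda_j$, and both claims follow.

Let $r<\infty$ and $\zeta=2^{1-r}$. For $0\le s\le i(j)$, the choice $q=2^{i(j)-s}$ gives
$$\varepsilon(2^j)\le C\bigl(\zeta^{-2s/(r-2)}\Lambda_{i(j)-s}^{r/(r-2)}+\zeta^s\bigr).$$
This is at most $C\zeta^s$ if $\Lambda_{i(j)-s}\le\zeta^s$. The case $s=0$ is the first claim.

Set $\Lambda_{-1}=\infty$, and let $s_j$ be the least $s\ge0$ with $\Lambda_{i(j)-s}>\zeta^s$. Then $\varepsilon_j\le C\zeta^{s_j}$: this is trivial if $s_j=0$, and otherwise we use $s=s_j-1$. Each pair $(i(j)-s_j,s_j)$ comes from at most $1+1/\gamma$ values of $j$. Hence
$$\sum_{j=0}^J\varepsilon_j\le C\sum_{-1\le i\le\gamma J}\ \sum_{s\ge0:\,\zeta^s<\Lambda_i}\zeta^s\le C\Bigl(1+\sum_{0\le i\le\gamma J}e_i\Bigr)\le CV(\gamma J).\qquad■$$

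**3.3. Proof of Theorem 2.** For (3) it is enough to bound the probability at the level $26\lambda$, where $\lambda=2^m$ and $m\ge1$. Put $K=\lceil\log_4N\rceil$ and $V^*=V(\gamma(K+m))$. By Lemma 1, $V^*\le2W(N)+2(m+1)^2$. It therefore suffices to prove
$$\mathbb P\Bigl(\bigcup_{k=0}^K\{S_{4^k}^*>13\cdot2^{k+m}\}\Bigr)\le C(K+1)\exp(-\lambda^2/4)+C\lambda^{-2}(m+V^*). \tag{11}$$
For each $k$ write $n=4^k$, $x=2^{k+m}$ and $i=i(k+m)$. Note that $n/x^2=\lambda^{-2}$.

*Indices with $\Lambda_i\le1$.* By (7) and Lemma 3, $F_n(5x)\le C\lambda^{-2}$. Use this for one factor in (9), and use (8) for the other. We obtain
$$F_n(13x)\le C\exp(-\lambda^2/4)+C\lambda^{-2}(\varepsilon_{k-m}+\varepsilon_{k+m}).$$
By Lemma 3, and since $\varepsilon_{k-m}\le1$ for $k<m$, the sum over these $k$ is bounded as in (11).

*Indices with $\Lambda_i>1$.* There are at most $CV^*$ of them, because $L_i>1$. Put
$$q=2^i,\qquad\rho_i=\lceil L_i/(1-2\delta)\rceil,\qquad\ell=2^{i+\rho_i}.$$
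Since $x/q\ge x^{1-\gamma}$, we have $\tau(x/q)\le C/x$. Also
$$\alpha_\ell/\ell\le Ca(q)/\ell=C\,2^{-2i/\gamma}\Lambda_i^{1/(1-2\delta)}2^{-\rho_i}\le Cx^{-2}.$$
Apply (6) with block length $\ell$, and (10) with $y=x$ and $2n$ in place of $n$. Outside an event of probability $C\lambda^{-2}V^*$, we have for all these $k$
$$\max_{p\ell\le n}|S_{p\ell}|\le3x,\qquad|S_t-S_s|\le2x\quad(0\le s,t\le2n,\ |t-s|\le q). \tag{12}$$

The scales between $q$ and $\ell$ will be controlled by one event common to all $k$. For $h\ge0$ put
$$D_h(s)=2^{-h}(S_{s+2^h}-S_s)^2,\qquad\kappa_h=\max\{\rho_i:\ i\le\gamma(K+m),\ \Lambda_i>1,\ i\le h<i+\rho_i\},$$
with $\max\emptyset=0$, and let $\Delta(s)=\sum_h\kappa_hD_h(s)$. We claim that
$$\mathbb E\Delta(0)\le\sum_h\kappa_h\le CV^*. \tag{13}$$
Let the maximum defining $\kappa_h$ be attained at $i$. There are more than $L_i/2$ integers $i'$ in $[i-L_i/2,i]$. By (5) they are nonnegative and satisfy $L_{i'}\ge L_i/2>1/2$, so that $0\le h-i'\le CL_{i'}$. Thus
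$$\kappa_h\le C\,\#\{i'\le\gamma(K+m):\ L_{i'}>1/2,\ 0\le h-i'\le CL_{i'}\}.$$
Summation over $h$ gives (13). By the maximal ergodic inequality, outside an event of probability $C\lambda^{-2}V^*$,
$$\sum_{0\le s<2n}\Delta(s)\le n\lambda^2=x^2\quad\text{for all }k. \tag{14}$$

Let $\bar S_I$ be the average of $S_s$ over a dyadic interval $I$ of integers. Suppose that $|I|=2^h$ and that its parent $I'$ lies in $[0,2n)$. If $I^-$ is the left half of $I'$, then
$$|\bar S_I-\bar S_{I'}|=2^{-h-1}\Bigl|\sum_{s\in I^-}(S_{s+2^h}-S_s)\Bigr|\le\frac12\Bigl(\sum_{0\le s<2n}D_h(s)\Bigr)^{1/2}.$$

Assume (12) and (14). Take $t\le n$ and $t_0=\ell\lfloor t/\ell\rfloor$. The smallest dyadic interval $J$ containing both points lies in $[0,2n)$, and $|J|\le\ell$. If $|J|\le q$, then $|S_t-S_{t_0}|\le2x$. Otherwise, pass from each point to its dyadic interval of length $q$, and then through the parents up to $J$. This gives
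$$|S_t-S_{t_0}|\le4x+\sum_{h=i}^{i+\rho_i-1}\Bigl(\sum_{0\le s<2n}D_h(s)\Bigr)^{1/2}\le4x+\Bigl(\sum_{0\le s<2n}\Delta(s)\Bigr)^{1/2}\le5x,$$
by the Cauchy–Schwarz inequality and $\kappa_h\ge\rho_i$. Hence $S_n^*\le8x$. This proves (11) and (3).

For (4), let $\sigma>\limsup\sqrt{n\ln\ln n}/b_n$. Then $\ln\ln N_m\le\sigma^24^m$ for large $m$. Apply (3) with $N=N_m$ and $\lambda=\sigma\sqrt{2/c}\,2^m$. By Lemma 1 the resulting probabilities are summable. Since $b_n>2^{m-1}\sqrt n$ for $N_{m-1}<n\le N_m$, the Borel–Cantelli lemma yields $\limsup|S_n|/b_n\le2\sigma\sqrt{2/c}$ a.s. ■

## 4. Extremal sequences

We first turn a family of finite profiles into a stationary mixing sequence, and then choose the profiles.

**4.1. Poisson averages.** A *word* is a real function $f$ on $\mathbb Z$ that vanishes outside a specified interval $I_f$ of $\ell_f$ integers. It is a *peak* if $I_f=[-\ell_f/2,\ell_f/2)$ with $\ell_f$ even, $f(t)\ge0$ for $t<0$, and its *height* $y_f=\sum_{t<0}f(t)$ is positive.

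Consider a countable family of words with rates $\pi_f\ge0$ such that
$$Z=\sum_f\pi_f\ell_f<\infty,\qquad\Gamma=\sum_f\pi_f|\hat f|^2\le4. \tag{15}$$
Take a Poisson process of points $(f,s)$, $s\in\mathbb Z$, with intensity $\pi_f$ at $(f,s)$. Give each point, counted with multiplicity, an independent symmetric sign $\xi$. A point is *active* at $t$ if $t-s\in I_f$. The number $\nu_t$ of active points has mean $Z$. Define
$$\mu_t=\frac1{\nu_t\vee1}\sum_{(f,s,\xi)}\xi\,f(t-s),\qquad T_n=\mu_1+\dots+\mu_n.$$
The division by $\nu_t$ prevents overlapping words from enlarging the tails.

**Proposition 1.** *Under (15), the sequence $(\mu_t)$ is stationary and symmetric, and the following hold.*

1. *$\mathbb P(|\mu_0|>x)\le\sum_f\pi_f\#\{t:|f(t)|>x\}$ and $\beta_n\le2\sum_{\ell_f>n}\pi_f\ell_f$.*
2. *$\mathbb ET_n^2\le4n$. If $\Gamma$ is constant a.e., the $\mu_t$ are uncorrelated.*
3. *Let $0<b_n\uparrow\infty$. If*
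$$\sum_{f\text{ peak}}\pi_f\,\#\{n:Ab_n\le y_f\}=\infty\quad\text{for every }A>0, \tag{16}$$
*then $\limsup|T_n|/b_n=\infty$ a.s.*

**Proof.** 1. If $|\mu_0|>x$, some active point has $|f(-s)|>x$. This gives the tail bound.

The only points used by both $(\mu_t)_{t\le0}$ and $(\mu_t)_{t\ge n}$ are those active at $0$ and at $n$. Their total intensity is at most $\sum_{\ell_f>n}\pi_f\ell_f$. Recompute the future with an independent copy of this part of the process. The new future has the same law and is independent of the past. It equals the old one if both copies are empty, which gives the bound on $\beta_n$.

2. Let $(z_t)$ be real and finitely supported. Averaging over the signs, and then using the formulas of Mecke and Parseval, we get
$$\mathbb E\Bigl(\sum_tz_t\mu_t\Bigr)^2=\sum_{f,s}\pi_f\,\mathbb E\Bigl(\sum_t\frac{z_tf(t-s)}{1+\nu_t}\Bigr)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\Gamma(\omega)\,\mathbb E\Bigl|\sum_t\frac{z_t\exp(\mathrm it\omega)}{1+\nu_t}\Bigr|^2d\omega.$$
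This is at most $4\sum z_t^2$. If $\Gamma$ is constant a.e., it is a fixed multiple of $\sum z_t^2$.

3. Fix $A$ and $n_0$. Consider the pairs $(f,s)$ such that $f$ is a peak, $s>n_0+\ell_f$ and $Ab_s\le y_f$. By (15) and (16) they have infinite total intensity. Choose a finite set $B$ of them with intensity in $[1,1+Z]$. With probability at least $\exp(-1-Z)$, exactly one point falls in $B$.

Condition on this event and on that point $(f,s)$. The number $\nu_t'$ of other points active at $t$ has mean at most $Z$. So, with conditional probability at least $1/2$, we have $\sum_{t<s}f(t-s)\nu_t'\le2Zy_f$. Jensen's inequality then gives
$$\sum_{t<s}\frac{f(t-s)}{1+\nu_t'}\ge\frac{y_f}{1+2Z}.$$
The increment $T_{s-1}-T_{s-1-\ell_f/2}$ equals the left side times the sign of the point, plus a term not involving that sign. For at least one of the two signs, its absolute value is at least $Ab_s/(1+2Z)$. Therefore
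$$\mathbb P\Bigl(\sup_{n\ge n_0}\frac{|T_n|}{b_n}\ge\frac A{2+4Z}\Bigr)\ge\frac14\exp(-1-Z).$$
Let $n_0\to\infty$ and then $A\to\infty$. The event $\{\limsup|T_n|/b_n=\infty\}$ has positive probability. It is a tail event and $\beta_n\to0$, so its probability is one. ■

**4.2. Haar words.** Define words of length $2^i$ by
$$g_i=2^{-i}\mathbb I_{[0,2^i)}\quad(i\ge0),\qquad h_i=2^{-i}\bigl(\mathbb I_{[-2^{i-1},0)}-\mathbb I_{[0,2^{i-1})}\bigr)\quad(i\ge1).$$
The parallelogram identity gives
$$|\hat h_i|^2=|\hat g_{i-1}|^2-|\hat g_i|^2,\qquad\text{hence}\quad\sum_{i\ge1}|\hat h_i|^2\le1. \tag{17}$$
Each $h_i$ is a peak of height $1/2$. In a sum of consecutive $h_i$, a dyadic form of Menshov's profile, the heights add up while the Fourier transform stays bounded.

**Lemma 4.** *For integers $u\ge0$ and $d\ge1$, let $\phi_{u,d}=\frac17\sum_{i=u+1}^{u+d}h_i$. There is a word $\psi_{u,d}$ of length $2^{u+d}$ such that*
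$$|\hat\phi_{u,d}|^2+|\hat\psi_{u,d}|^2=\sum_{i=u+1}^{u+d}|\hat h_i|^2.$$
*Both $f=\phi_{u,d}$ and $f=\psi_{u,d}$ satisfy $\sup|f|\le2^{-u}$ and $\sum_tf(t)^2\le2^{-u}$.*

**Proof.** First let $u=0$ and $\omega\notin2\pi\mathbb Z$. Then $|\hat h_i(\omega)|=2z_i/|\sin(\omega/2)|$, where
$$z_i=2^{-i}\sin^2(2^{i-2}\omega),\qquad z_{i+1}=2\cos^2(2^{i-2}\omega)\,z_i.$$
Let $k$ be the first $i\le d$ with $\sin^2(2^{i-2}\omega)\ge1/4$, or $k=d$ if there is none. For $i<k$ we have $z_{i+1}\ge\frac32z_i$, so $\sum_{i\le k}z_i\le3z_k$. If $k<d$, then $\sum_{i>k}z_i\le2^{-k}\le4z_k$. Thus $|\hat\phi_{0,d}(\omega)|\le|\hat h_k(\omega)|$.

The Fejér–Riesz theorem, applied to $\sum_{i\le d}|\hat h_i|^2-|\hat\phi_{0,d}|^2$, now provides $\psi_{0,d}$. The two bounds follow from (17) and Parseval's formula.

For general $u$, replace $f(t)$ by $2^{-u}f(\lfloor2^{-u}t\rfloor)$. This maps $h_i$ to $h_{i+u}$ and $\hat f(\omega)$ to $\hat g_u(\omega)\hat f(2^u\omega)$. It multiplies both $\sup|f|$ and $\sum f^2$ by $2^{-u}$. ■

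**4.3. Proof of Theorem 3.** Call $i$ *large* if $L_i\ge4$. For large $i$ put $d_i=\lfloor L_i/4\rfloor\ge L_i/8$ and $u_i=i-d_i$. By (5), $u_i\ge(3i-1)/4>0$. For $j\ge1$ we have
$$\Theta_j:=\sum_{i\text{ large}:\ u_i<j\le i}\frac1{d_i}\le3. \tag{18}$$
Indeed, let $k$ be the greatest index in the sum. All its indices lie in $(k-d_k,k]$. By (5) they satisfy $L_i\ge L_k-d_k\ge3d_k$, so $d_i\ge3d_k/8$, and (18) follows.

For $i\ge1$ put
$$a_i=(2^{-i}e_i)^{1/(1-2\delta)}=\min\bigl(a(2^i),2^{-i/(1-2\delta)}\bigr),\qquad H_i=2^ia_i^{-\delta},\qquad v_i=e_i-\tfrac12e_{i+1}.$$
Then $a_i\downarrow0$ and $0\le v_i\le e_i$. We say that the word $Hf$ has *weight* $v$ if its rate is $v/H^2$, so that it contributes $v|\hat f|^2$ to $\Gamma$. We use two kinds of words.

(I) For $i\ge1$, the word $H_ih_i$ with weight $v_i$.

(II) For large $i$, the words $2^{u_i/\gamma}\phi_{u_i,d_i}$ and $2^{u_i/\gamma}\psi_{u_i,d_i}$, each with weight $1/d_i$.

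If $\min(1,\Lambda)$ is nonincreasing, we replace (I) by the following.

(I′) For $i\ge1$, the word $H_ih_i$ with weight $4e_i-\Theta_i$, and the word $H_ig_i$ with weight $4(e_i-e_{i+1})$.

In that case $v_i\ge e_i/2$, and $\Theta_i>0$ implies $e_i=1$. So in both (I) and (I′) the word $H_ih_i$ has weight at least $v_i$, and the total weight of index $i$ is at most $12v_i$. Every word of index $i$ has length $2^i$.

*Spectrum.* With (I), Lemma 4, (17) and (18) give $\Gamma=\sum_j(v_j+\Theta_j)|\hat h_j|^2\le4$. With (I′) they give
$$\Gamma=4\sum_{j\ge1}\bigl(e_j|\hat g_{j-1}|^2-e_{j+1}|\hat g_j|^2\bigr).$$
This is at most $4$, and it equals $4e_1$ outside $2\pi\mathbb Z$.

*Mixing.* The words of the first kind with index $i$ contribute to $\sum\pi_f\ell_f$ at most
$$12\,v_i2^iH_i^{-2}=12\bigl(a_i^{1-2\delta}-a_{i+1}^{1-2\delta}\bigr)a_i^{2\delta}\le12(a_i-a_{i+1}). \tag{19}$$
The sum over $2^i>n$ is at most $12a(n)$.

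For large $i$ we have $2d_i/\gamma\le L_i/(2-4\delta)$ and $2^{L_i}\le2\Lambda_i$. So the words of the second kind with index $i$ contribute at most
$$2\cdot2^{i-2u_i/\gamma}=2\cdot2^{-i/(1-2\delta)}\,2^{2d_i/\gamma}\le C\bigl(a(2^i)\,2^{-i/(1-2\delta)}\bigr)^{1/2}.$$
Let $k$ be the first large index with $2^k>n$, if there is one. The sum over large $i\ge k$ is at most $C(a(2^k)2^{-k/(1-2\delta)})^{1/2}$. Since $\Lambda_k\ge1$, this is at most $Ca(2^k)\le Ca(n)$.

Thus (15) holds, $\beta_n=O(a(n))$ and $\beta_n\to0$.

*Tails.* If $r=\infty$, all words are bounded by $1$, so $|\mu_t|\le1$. Let $r<\infty$, and consider the tail bound in Proposition 1. A word of the first kind is bounded by $a_i^{-\delta}$. By (19), these words contribute at most $12x^{-r}$.

A word of the second kind is bounded by $2^{u_i/(r-2)}$ and satisfies $\pi_f\sum_tf(t)^2\le2^{-u_i}/d_i$. Moreover $\sum_{i:u_i=u}1/d_i\le\Theta_{u+1}\le3$. By Chebyshev's inequality, these words contribute at most
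$$6x^{-2}\sum_{u:\,2^u>x^{r-2}}2^{-u}\le12x^{-r}.$$
Hence $(\mu_t)\in\mathcal C(r,a)$.

*Heights.* We claim that
$$G(N):=\sum_{f\text{ peak}:\ y_f^2\le N}\pi_fy_f^2\ge cW(N)-C. \tag{20}$$
Let $k=\lfloor\frac\gamma2\log_2N\rfloor$, so that $2^{k/\gamma}\le\sqrt N$. For large $i\le k$, the peak $2^{u_i/\gamma}\phi_{u_i,d_i}$ has height $2^{u_i/\gamma}d_i/14\le2^{i/\gamma}$. It contributes $d_i/196\ge cL_i$ to $G(N)$.

For $1\le i\le k$, the peak $H_ih_i$ contributes at least $v_i/4$, unless
$$H_i=2^{i/\gamma}e_i^{-\delta/(1-2\delta)}>2^{k/\gamma}.$$
This exception is impossible if $r=\infty$. Otherwise it forces $v_i\le e_i<2^{-(r-1)(k-i)}$, so the exceptional $v_i$ sum to at most $2$. Finally,
$$\sum_{i=1}^kv_i\ge\frac12\sum_{i=1}^ke_i-\frac12,$$
and $e_i\ge L_i/4$ when $i$ is not large. This proves (20).

Let $(b_n)$ be admissible and violate (2). If $y^2\le N_m$, every $n\le4^{-m}y^2$ satisfies $b_n\le2^m\sqrt n\le y$. Using the least such $m$, we get
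$$\#\{n:b_n\le y\}\ge\frac34\,y^2\sum_{m:\,N_m\ge y^2}4^{-m}-1.$$
By (20) and Lemma 1,
$$\sum_{f\text{ peak}}\pi_f\,\#\{n:b_n\le y_f\}\ge\frac34\sum_m4^{-m}G(N_m)-Z=\infty.$$
The same argument applies to $(Ab_n)$, so (16) holds. For $r<\infty$, Proposition 1 completes the proof with $X_t=\mu_t$.

*Signs.* Let $r=\infty$. Take i.i.d. uniform variables $U_t$, independent of $(\mu_t)$. Put $X_t=1$ if $U_t\le(1+\mu_t)/2$, and $X_t=-1$ otherwise. This does not increase $\beta_n$. Also $\mathbb EX_sX_t=\mathbb E\mu_s\mu_t$ for $s\ne t$, so $\mathbb ES_n^2\le5n$.

Given $(\mu_t)$, the variables $X_t-\mu_t$ are independent, centered and bounded. Bernstein's maximal inequality along dyadic times gives $S_n-T_n=O(\sqrt{n\ln\ln n})=O(b_n)$ a.s. Hence $\limsup|S_n|/b_n=\infty$ a.s.

The law of $(X_t)$ is invariant under a global change of sign, so all products of an odd number of terms have mean zero. With (I′), so do all products of two distinct terms. For signs, this means that any three are independent. ■
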